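# A note on the price of asymptotic normality in monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke and Dette (2008) studied a monotone, asymptotically normal estimate of a once continuously differentiable regression function. Their error bound is slightly larger than $n^{-1/3}$, and they interpreted the loss as the price of normality. We ask whether every monotone estimate must pay such a price, and how high it is. We work with an equidistant design and normal errors of known variance.

Consider all monotone estimates whose law is within Kolmogorov distance $\delta$ of some normal law, at every point and for every regression function with $a\le m'\le b$, where $0\le a<b$. For $1\le p<\infty$ their minimax $L^p$-risk is shown to be $n^{-1/3}(\log 1/\delta)^{1/3+o(1)}$ as $\delta\to0$, uniformly in $n\ge\log 1/\delta$. For non-decreasing functions with $q$ bounded derivatives the same holds with $q/(2q+1)$ in place of $1/3$.

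We also treat a fixed regression function. No sequence of monotone estimates is asymptotically normal with rate $n^{-1/3}$ at all points for all increasing Lipschitz functions. A randomized sequence with this property does exist for the continuously differentiable functions whose derivative exceeds a known positive constant.

AMS Subject Classification: 62G08, 62G20, 62C20

Keywords and Phrases: order restricted inference, asymptotic normality, minimax lower bound, non-decreasing rearrangement, analytic continuation

## 1 Introduction

An estimate of an increasing regression function should be increasing, and it should converge at the best possible rate. For inference it is also convenient if it is approximately normal. The first two properties are shared by the isotonic least squares estimate [see Cator (2011)], but its limit law is Chernoff's distribution [see Brunk (1970), and Han and Kato (2022) for the speed of convergence]. The last two are shared by kernel estimates, which need not be monotone.

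If the regression function has two derivatives and a positive slope, a kernel estimate can be made monotone without changing its limit law [see Mammen (1991) or Dette, Neumeyer and Pilz (2006)]. With one derivative the natural bandwidth is $n^{-1/3}$. Isotonization and rearrangement then lead to nonlinear functionals of Gaussian processes [see Anevski and Hössjer (2006), Anevski and Fougères (2019)].

Birke and Dette (2008) recovered a normal limit in this case for the density regression estimate of Dette et al. (2006). Their second bandwidth, and with it their bound for the bias, exceeds $n^{-1/3}$ by a diverging factor such as $n^{\varepsilon}$. They described this loss as a price for normality.

Related effects have since been found for other procedures. Banerjee, Durot and Sen (2019) obtained normal limits by averaging isotonic estimates over subsamples. For the inverse regression function they proved that the normalized maximal risk of this average diverges. Dette, Kroll and Volgushev (2026) found that the rearranged histogram of a flat density has a Gaussian limit after an additional centering. Each of these results concerns one particular estimate. We are not aware of a lower bound that applies to all monotone, approximately normal estimates.

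This note provides such a bound and shows that its exponent is sharp. We ask only that each single value $\hat m(x)$ be within distance $\delta$ of a normal law, whose mean and variance may depend on $x$ and $m$ in any way. For functions with one bounded derivative this requirement multiplies the minimax risk by $(\log1/\delta)^{1/3+o(1)}$. So uniform asymptotic normality always has a price, but any diverging factor is enough to pay it. If flat pieces are allowed, there is a price at every degree of smoothness. For a fixed regression function the answer turns out to be different for Lipschitz and for continuously differentiable functions.

The lower bound continues the normal approximation analytically to regression functions that are not monotone. It is related in spirit to the characterization of normality preserving maps by Ghosh (1969). It uses the Borel–Carathéodory inequality as in the classical theory around Cramér's theorem [see Linnik and Ostrovskii (1977)].

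The upper bound uses the inverse heat equation, whose role in unbiased estimation goes back to Kolmogorov (1950). Lou, Bresler and Pananjady (2025) employed this device to turn a scalar normal observation into a nearly normal one with nonlinearly transformed mean, at a cost polylogarithmic in $1/\delta$. Here we need bounds free of the dimension, and the outputs must be ordered in $x$.

Section 2 introduces the model and the new estimate. The results are stated in Section 3, and the proofs are collected in the Appendix.

## 2 Normalizing a monotone estimate

We consider the model

$$Y_i=m(i/n)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

with independent standard normal errors and known $\sigma>0$. For an integer $q\ge1$ and $0\le a<b$ let

$$\mathcal M_q(a,b)=\{m\in C^q([0,1]) : m'\ge a,\ \|m^{(j)}\|_\infty\le b\text{ for }j=1,\dots,q\}.$$

A *monotone estimate* is a measurable function of $x\in(0,1)$, the data and an independent uniform variable $U$, which is non-decreasing in $x$.

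We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. A random variable $S$ is called *$\delta$-normal with parameters $(\mu,s)$*, where $s\ge0$, if

$$\sup_t|P(S\le t)-P(\mu+sZ\le t)|\le\delta,\qquad Z\sim\mathcal N(0,1).$$

Throughout, $\ell=\log(1/\delta)$, and $1\le p<\infty$ is fixed. We study

$$R_n(\delta,\mathcal M)=\inf_{\hat m}\sup_{m\in\mathcal M}E_m\|\hat m-m\|_p .\tag{2.2}$$

The infimum extends over all monotone estimates such that $\hat m(x)$ is $\delta$-normal, with some parameters, for every $x\in(0,1)$ and $m\in\mathcal M$. For $1\le\ell\le n$ we construct such an estimate in three steps.

**The regression step.** Divide $[0,1]$ into $N=\lceil(n/\ell)^{1/(2q+1)}\rceil$ equal cells, and fit a polynomial of degree less than $q$ on each cell by least squares. Choose a basis $\psi_1,\dots,\psi_{qN}$ of the piecewise polynomials, each supported on one cell, which is orthonormal for the inner product $\frac Nn\sum_i\psi(i/n)\tilde\psi(i/n)$. Write $m_y=\sum_\nu y_\nu\psi_\nu$ for $y\in\mathbb R^{qN}$. The fit is $m_{\hat y}$, where

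$$\hat y_\nu=\frac Nn\sum_{i=1}^nY_i\psi_\nu(i/n),\qquad \hat y\sim\mathcal N(\vartheta,\tau^2I),\qquad \vartheta=E\hat y,\quad\tau^2=\frac{\sigma^2N}{n}.$$

On a rescaled cell the inner product converges to that of $L^2([0,1])$ as $n/N\to\infty$. Hence $\sum_\nu|\psi_\nu|\le\Lambda$ for $n\ge n_0$, with $\Lambda$ and $n_0$ depending only on $q$. Since the fit reproduces polynomials of degree less than $q$, Taylor's formula gives

$$E\|m_{\hat y}-m\|_p\le C(N^{-q}+\tau),\qquad m\in\mathcal M_q(0,b).\tag{2.3}$$

**The density step.** Let $G(u)=1/(1+e^{-u})$ and $K_d=G'$, and put

$$J=\lceil\ell\rceil+1,\qquad h_d=60\Lambda\tau\sqrt J .$$

Define $Q(x,y)$ by

$$\int_0^1G\Big(\frac{Q(x,y)-m_y(v)}{h_d}\Big)dv=x,\qquad 0<x<1.\tag{2.4}$$

Then $\hat m_I(x)=Q(x,\hat y)$ is the density regression estimate of Dette et al. (2006) with the logistic kernel. Its deterministic counterpart is $\bar m_I(x)=Q(x,\vartheta)$.

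**The normalizing step.** Let $\Delta$ be the Laplacian in $y$, and set

$$\Psi(t,x,y)=\sum_{k=0}^{J-1}\frac{(-\tau^2/2)^k}{k!}\,\Delta^k\,\Phi\Big(\frac{t-Q(x,y)}{h_d}\Big).\tag{2.5}$$

Let $\bar U$ be $U$ clipped to $[e^{-J},1-e^{-J}]$. We define $\hat m_\delta(x)$ as the solution $t$ of

$$\Psi(t,x,\hat y)=\bar U,\qquad |t-\hat m_I(x)|<h_d\sqrt{2J}.\tag{2.6}$$

The same $U$ is used for all $x$. Existence and uniqueness of the solution are part of Theorem 3.2.

**Remark 2.1.** External randomization can be avoided here. Leave $Y_1$ out of the fit and take for $U$ the fractional part of $\sqrt J\,Y_1/\sigma$. Its Fourier series shows that its density differs from $1$ by at most $3e^{-2\pi^2J}$. The proof of Theorem 3.2 leaves room for this additional error.

## 3 The price of normality

Constants in Theorems 3.1 and 3.2 depend only on $a,b,p,q,\sigma$. We begin with the bound that holds for all estimates.

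**Theorem 3.1.** *There are positive constants $c,C,\ell_0$ such that in model (2.1), for $\ell_0\le\ell\le n$,*

$$R_n(\delta,\mathcal M_q(0,b))\ \ge\ \frac{c}{(\log\ell)^2}\Big(\frac\ell n\Big)^{q/(2q+1)},\tag{3.1}$$

*and, if $a>0$,*

$$R_n(\delta,\mathcal M_1(a,b))\ \ge\ e^{-C\sqrt{\log\ell}}\Big(\frac\ell n\Big)^{1/3}.\tag{3.2}$$

The estimate of Section 2 shows that the power of $\ell$ is the right one. Its normal approximation needs no assumption on the regression function.

**Theorem 3.2.** *In model (2.1) let $n\ge n_0$ and $1\le\ell\le n$. Then (2.6) has a unique solution, and $\hat m_\delta$ is continuously differentiable and strictly increasing. For every function $m:[0,1]\to\mathbb R$,*

$$\sup_{0<x<1}\ \sup_{t\in\mathbb R}\Big|P\Big(\frac{\hat m_\delta(x)-\bar m_I(x)}{h_d}\le t\Big)-\Phi(t)\Big|\le\delta .\tag{3.3}$$

*Moreover,*

$$\sup_{m\in\mathcal M_q(0,b)}E\|\hat m_\delta-m\|_p\le C\Big(\frac\ell n\Big)^{q/(2q+1)}.\tag{3.4}$$

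We call a sequence of estimates *uniformly asymptotically normal* on $\mathcal M$ if, for some $\delta_n\to0$, $\hat m_n(x)$ is $\delta_n$-normal for all $x\in(0,1)$ and $m\in\mathcal M$.

**Corollary 3.3.** *Let $\mathcal M=\mathcal M_q(a,b)$, where $q=1$ or $a=0$. As $\delta\to0$, uniformly in $n\ge\log(1/\delta)$,*

$$R_n(\delta,\mathcal M)=n^{-q/(2q+1)}\,(\log1/\delta)^{q/(2q+1)+o(1)} .$$

*Given $\alpha_n>0$, a uniformly asymptotically normal sequence of monotone estimates with maximal $L^p$-risk $O(\alpha_nn^{-q/(2q+1)})$ exists if and only if $\alpha_n\to\infty$.*

The first assertion combines the two theorems. For the second, apply Theorem 3.1 with an arbitrarily large fixed $\ell$, and Theorem 3.2 with $\ell=\min(\alpha_n,n)$. As an example, a uniform Berry–Esseen bound $n^{-\gamma}$ costs the factor $(\log n)^{q/(2q+1)+o(1)}$, whatever the value of $\gamma>0$.

The limit theorem of Birke and Dette (2008) refers to a fixed regression function, so we now drop uniformity. We call $(\hat m_n)$ *cube root normal at $(m,x)$* if, under $m$, the variable $n^{1/3}(\hat m_n(x)-m(x))$ is $\delta_n$-normal with bounded parameters $(\mu_n,s_n)$ and $\delta_n\to0$. By Pólya's theorem this covers every statement of the form

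$$n^{1/3}(\hat m_n(x)-m(x))-\mu_n\xrightarrow{\mathcal D}\mathcal N(0,s^2),\qquad\mu_n=O(1),\ s>0.$$

Let $\mathcal L(a,b)$ be the set of functions on $[0,1]$ whose difference quotients all lie in $[a,b]$. It is complete and separable in the supremum metric. The mean of the $Y_i$ with $|i/n-x|\le n^{-1/3}$ is cube root normal at every $(m,x)\in\mathcal L(a,b)\times(0,1)$. Monotone estimates behave very differently.

**Theorem 3.4.** *Let $0\le a<b$. For every sequence of monotone estimates in model (2.1) there is a countable set $E\subset(0,1)$ such that, for each $x\in(0,1)\setminus E$, the set*

$$\{m\in\mathcal L(a,b):(\hat m_n)\text{ is cube root normal at }(m,x)\}$$

*is of first category in $\mathcal L(a,b)$. Conversely, if $a>0$ and $E\subset(0,1)$ is countable, some sequence of monotone estimates is cube root normal at every $(m,x)\in\mathcal L(a,b)\times E$.*

For a fixed function with a continuous and positive derivative, the price can be avoided.

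**Theorem 3.5.** *For every $a>0$ there is a sequence of randomized monotone estimates in model (2.1) such that*

$$n^{1/3}(\hat m_n(x)-m(x))\xrightarrow{\mathcal D}\mathcal N(0,1)$$

*for all $x\in(0,1)$ and all $m\in C^1([0,1])$ with $m'\ge a$.*

**Remark 3.6.** The case $q\ge2$, $a>0$ must be excluded from Corollary 3.3. It is the familiar case mentioned in the introduction: a smooth rate-optimal linear estimate has a uniformly consistent derivative, and so agrees with its rearrangement with probability tending to one. By (3.1), the lower bound on the slope cannot be replaced by any finite number of bounded derivatives.

**Remark 3.7.** For $\ell_0\le\ell\le\sqrt n$, Theorem 3.1 also holds in the model $Y_i=m(X_i)+\sigma(X_i)\varepsilon_i$ of Birke and Dette (2008). This requires normal errors, a bounded design density and $\sigma(\cdot)$ bounded away from zero, and the constants then depend on these bounds. The argument follows the proof of Theorem 3.1.

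**Remark 3.8.** We have not determined the factor $\ell^{o(1)}$ that separates the bounds of Theorems 3.1 and 3.2. Both proofs use the normality of the errors. The approximation (3.3) is centered at $\bar m_I(x)$, so inference on $m(x)$ still has to account for a bias. The estimate $\hat m_\delta$ serves to identify the order of (2.2), and we have not tuned it for practical use.

## Appendix

**Proof of Theorem 3.1.** We record three elementary facts and then prove two lemmas.

First, let $P_\theta$, $\theta\in\mathbb R$, be the law of the data and $U$ under the regression function $m_0+\theta\gamma$. Suppose that the *information* $I=\sigma^{-2}\sum_i\gamma(i/n)^2$ is at most $L^2$. The likelihood ratio is $\exp(\theta\xi-\theta^2I/2)$, where $\xi\sim\mathcal N(0,I)$ under $P_0$. Hence, for a bounded statistic $F$, the map $\theta\mapsto E_\theta F$ extends to an entire function, and for every event $A$

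$$|E_zF|\le\|F\|_\infty e^{L^2|z|^2/2}\quad(z\in\mathbb C),\qquad P_\theta(A)^2\le e^{L^2}P_0(A)\quad(|\theta|\le1).\tag{A.1}$$

Second, if $S$ is $\delta$-normal with parameters $(\mu,s)$ and $\delta\le1/20$, then

$$P(|S-t|>w)\le\tfrac14\quad\Longrightarrow\quad|\mu-t|\le w,\ \ s\le2w,\tag{A.2}$$

because the normal law gives mass at least $0.65$ to $[t-w,t+w]$. By Markov's inequality this implies $|\mu-t|\le4E|S-t|$.

Third, let $f$ be entire with $|f|\le B$ on $|z|\le\rho$, and let $f_d$ be its Taylor polynomial of degree $d$. Cauchy's estimates give

$$|f(z)-f_d(z)|\le2B(|z|/\rho)^{d+1},\qquad|z|\le\rho/2.\tag{A.3}$$

The first lemma shows that approximate normality improves the exponential bound in (A.1) to a polynomial one.

**Lemma A.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $L,r\ge1$ and $\ell\ge C_0L^2r^3$, and let the information be at most $L^2$. Suppose that $S$ is $\delta$-normal with parameters $(\mu_\theta,s_\theta)$ under $P_\theta$ for every $\theta\in[-1,1]$, and that $P_0(|S|>1)\le1/4$. Let $\bar S$ be $S$ clipped to $[-\ell^2,\ell^2]$, and put $\mu(z)=E_z\bar S$. Then*

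$$|\mu(\theta)-\mu_\theta|\le e^{-\ell/2}\quad(-1\le\theta\le1),\qquad|\mu(z)|\le\ell\quad(z\in\mathbb C,\ |z|\le r).$$

**Proof.** All inequalities below hold once $C_0$, and hence $\ell$, is large enough. For real $|u|\le1$ define

$$v(z)=E_z\bar S^2-\mu(z)^2,\qquad\phi(u,z)=E_ze^{iu\bar S},$$

$$H(u,z)=\partial_u\phi(u,z)-\big(i\mu(z)-uv(z)\big)\phi(u,z).$$

These functions are entire in $z$. The expression corresponding to $H$ vanishes for every normal law.

*Step 1: $H$ is small on $[-1,1]$.* By (A.2), $|\mu_0|\le1$ and $s_0\le2$. So (A.1) gives, for $|\theta|\le1$,

$$P_\theta(|S|>9L)^2\le e^{L^2}\big(2\delta+e^{-8L^2}\big)\le1/16 .$$

Another application of (A.2) yields $|\mu_\theta|\le9L$ and $s_\theta\le18L$. Note that $L\le\sqrt\ell$.

The functions $t^ke^{iut}$, $k=0,1,2$, have variation at most $6\ell^6$ on $[-\ell^2,\ell^2]$. Integration by parts shows that their expectations at $\bar S$ and at the clipped normal variable differ by at most $6\ell^6\delta$. Removing the clipping from the normal variable costs $O(\ell e^{-c\ell^3})$. This proves the first assertion, and also

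$$|\mu(0)|+v(0)/2\le4,\qquad|H(u,\theta)|\le C\ell^8\delta\le\delta^{1/2}\quad(-1\le\theta\le1).$$

*Step 2: $H$ is small on a disc.* By (A.1), $|H(u,z)|\le B:=4\ell^4e^{216L^2r^2}$ for $|z|\le12r$. Bernstein's inequality states that a polynomial $f$ of degree at most $d$ satisfies

$$|f(z)|\le\max_\pm\big|z\pm\sqrt{z^2-1}\big|^d\max_{[-1,1]}|f| .$$

For $|z|\le2r$ the first factor is at most $(6r)^d$. Take $d=\lfloor\ell/(8r)\rfloor$, so that $(6r)^d\le e^{2rd}\le\delta^{-1/4}$. Applying the inequality to the Taylor polynomial of $H(u,\cdot)$ and using (A.3) twice, we obtain for $|z|\le2r$

$$|H(u,z)|\le(6r)^d\big\{\delta^{1/2}+2B(12r)^{-d-1}\big\}+2B\,6^{-d-1}\le\delta^{1/4}+B2^{-d}\le\tfrac12 .$$

The last inequality holds because $\ell/r\ge\max(C_0L^2r^2,\ell^{2/3})$.

*Step 3: the bound for $\mu$.* Put $\chi(u,z)=iu\mu(z)-u^2v(z)/2$. By the definition of $H$,

$$\phi(u,z)e^{-\chi(u,z)}=1+\int_0^uH(w,z)e^{-\chi(w,z)}\,dw.\tag{A.4}$$

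Fix $|z|\le2r$ and write $\operatorname{Re}\chi(u,z)=\alpha u+\beta u^2$. The maximum over $[-1,1]$ is attained at a point $u^*$ with $\alpha u^*\ge0$. For $0\le t\le1$,

$$\operatorname{Re}\chi(tu^*,z)=t\,(\alpha u^*+t\beta u^{*2})\ge0,$$

since the bracket is affine in $t$ and non-negative at both ends. At $u=u^*$ the right side of (A.4) therefore has modulus at least $1/2$. As $|\phi(u^*,z)|\le e^{2L^2r^2}$, it follows that

$$\operatorname{Re}\chi(\pm1,z)\le\operatorname{Re}\chi(u^*,z)\le3L^2r^2,\qquad|z|\le2r.$$

The Borel–Carathéodory inequality

$$\max_{|z|\le r}|f|\le2\max_{|z|\le2r}\operatorname{Re}f+3|f(0)|$$

now gives $|\chi(\pm1,z)|\le18L^2r^2\le\ell$ for $|z|\le r$. Finally, $2i\mu=\chi(1,\cdot)-\chi(-1,\cdot)$. $\square$

The second lemma brings in monotonicity.

**Lemma A.2.** *Let $\kappa\ge1$. For $\ell\ge\ell_0(\kappa)$ there are numbers $L\in[1,\sqrt\ell]$ and $\omega\in(0,1/2]$, and a finitely supported probability measure $\pi$ on $[-1,1]$, all depending only on $\kappa$ and $\ell$, with*

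$$\begin{aligned}&L^2\ge c\ell,&&\omega\ge c(\log\ell)^{-2}&&\text{if }\kappa=1,\\&L^2\ge\ell e^{-C\sqrt{\log\ell}},&&\omega\ge e^{-C\sqrt{\log\ell}}&&\text{if }\kappa>1,\end{aligned}\tag{A.5}$$

*such that the following holds. Let the information be at most $L^2$, and let $t_1,t_2$ be functions with $t_2(\theta)-t_1(\theta)=\kappa+\theta$. Suppose that $S_1\le S_2$, that $S_j$ is $\delta$-normal with parameters $(\mu_{j,\theta},s_{j,\theta})$ under $P_\theta$ for all $|\theta|\le1$, and that $P_0(|S_j-t_j(0)|>1)\le1/4$ for $j=1,2$. Then*

$$D:=\int\sum_{j=1}^2|\mu_{j,\theta}-t_j(\theta)|\,d\pi(\theta)\ge\omega .$$

**Proof.** Constants may depend on $\kappa$. If $\kappa=1$, take $d=\lceil\log\ell\rceil$ and $\eta=d^{-2}$. If $\kappa>1$, take $d=\lceil\sqrt{\log\ell}\rceil$ and $\eta=1$. With $T_d$ the Chebyshev polynomial, put

$$r=(2\kappa+2)\ell^{2/d},\qquad L^2=\frac{\ell}{C_0r^3},\qquad T=T_d(\kappa+\eta),\qquad\omega=\frac\eta{2T}.$$

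We always have $1\le T\le(2\kappa+2)^d$, and $T\le\cosh\sqrt2$ if $\kappa=1$. This gives (A.5).

Let $z^*=-\kappa-\eta$, and let $l_0,\dots,l_d$ be the Lagrange polynomials for the nodes $\cos(k\pi/d)$. The numbers $l_k(z^*)$ alternate in sign, and $T_d$ equals $(-1)^k$ at the nodes. Hence $\sum_k|l_k(z^*)|=T$. Let $\pi$ give mass $|l_k(z^*)|/T$ to the $k$th node. Every polynomial $f$ of degree at most $d$ then satisfies

$$|f(z^*)|\le T\int|f|\,d\pi.\tag{A.6}$$

Lemma A.1 applies to $S_j'=(S_j-t_1(0))/(\kappa+1)$. Consider the entire function

$$f(z)=(\kappa+1)E_z\big[\bar S_2'-\bar S_1'\big]-\kappa-z .$$

By that lemma, $|f|\le C\ell$ on $|z|\le r$ and $\int|f|\,d\pi\le D+Ce^{-\ell/2}$. On the other hand, $\bar S_2'\ge\bar S_1'$ and $P_{z^*}$ is a probability measure, so $f(z^*)\ge\eta$. We apply (A.6) to $f_d$ and use (A.3) with $\rho=r$:

$$\eta\le T\big(D+Ce^{-\ell/2}+C\ell r^{-d-1}\big)+C\ell\Big(\frac{\kappa+1}r\Big)^{d+1}\le TD+\frac{C'}\ell .$$

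For large $\ell$ the last term is at most $\eta/2$, and so $D\ge\omega$. $\square$

We now prove the theorem. It suffices to consider $p=1$. Fix $g\in C^\infty(\mathbb R)$ with support in $(0,1)$, $|g'|\le1$ and $g'=1$ on $[2/5,3/5]$.

* For (3.1), put $\kappa=1$ and $w=b/(2\max_{1\le k\le q}\|g^{(k)}\|_\infty)$.
* For (3.2), put $q=1$, $\kappa=(a+b)/(b-a)$ and $w=(b-a)/2$.

Take $L,\omega,\pi$ from Lemma A.2 and define $h$ by

$$1/h=\big\lceil\big(2w^2n/(\sigma^2L^2)\big)^{1/(2q+1)}\big\rceil .$$

For $\ell_0\le\ell\le n$ and $\ell_0$ large, we have $nh\ge1$ and $h\ge c(L^2/n)^{1/(2q+1)}$. The functions

$$m_{\boldsymbol\theta}(x)=w\kappa h^{q-1}x+wh^q\sum_{\nu=0}^{1/h-1}\theta_\nu\,g(x/h-\nu),\qquad\boldsymbol\theta\in[-1,1]^{1/h},$$

belong to the class under consideration. If only one coordinate $\theta=\theta_\nu$ varies, the information is at most $2w^2nh^{2q+1}/\sigma^2\le L^2$.

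Let $\hat m$ be an estimate admitted in (2.2). Fix $\nu$, the other coordinates of $\boldsymbol\theta$, and a point $x_1\in[(\nu+\frac25)h,(\nu+\frac12)h]$. Put

$$x_2=x_1+\frac h{10},\qquad B=\frac{wh^q}{10},\qquad S_j=\frac{\hat m(x_j)}B,\qquad t_j(\theta)=\frac{m_{\boldsymbol\theta}(x_j)}B .$$

Then $t_2(\theta)-t_1(\theta)=\kappa+\theta$. Let $e(\theta)=\sum_jE_\theta|S_j-t_j(\theta)|$. If $e(0)<1/4$, Markov's inequality shows that Lemma A.2 applies, and (A.2) gives $\int e\,d\pi\ge\omega/4$. Let $\pi'$ be the average of $\pi$ and the point mass at $0$. Whether or not $e(0)<1/4$, we have $\int e\,d\pi'\ge\omega/8$.

Now give $\boldsymbol\theta$ the product prior with marginals $\pi'$, integrate over $x_1$ and sum over $\nu$. The Bayes $L^1$-risk is at least $B\omega/80$, which is at least $c\,\omega(L^2/n)^{q/(2q+1)}$. Both assertions follow from (A.5). $\square$

**Proof of Remark 3.7.** The model entered the lemmas only through (A.1), and only for $|z|\le12r$. Let $f$ be the design density and $\gamma(x)=wh^qg(x/h-\nu)/\sigma(x)$. Given the design, (A.1) holds with $I=\sum_i\gamma(X_i)^2$ in place of $L^2$. Moreover,

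$$Ee^{sI}\le\exp\Big(2sn\int\gamma^2f\Big)\qquad\text{if }0\le s\|\gamma\|_\infty^2\le1 .$$

Adjust the constant in the definition of $h$ so that $2n\int\gamma^2f\le L^2$. We need the last display for $s\le72r^2$. Its condition then holds for large $\ell\le\sqrt n$, because $r=\ell^{o(1)}$ and $\|\gamma\|_\infty^2\le C\ell^{-2/3}$. $\square$

**Proof of Theorem 3.2.** After dividing the data by $h_d$ we may assume that $h_d=1$. Let $\mathbb D(y,R)$ denote the closed complex polydisc with center $y$ and all radii equal to $R$.

**Lemma A.3.** *Let $y$ be real and $0<\rho\le1/10$. The functions $Q(x,\cdot)$ and $\partial_xQ(x,\cdot)$ extend holomorphically to a neighbourhood of $\mathbb D(y,\rho/\Lambda)$. On this polydisc,*

$$|Q(x,\cdot)-Q(x,y)|\le2\rho,\qquad|\partial_xQ(x,\cdot)|\le2\,\partial_xQ(x,y).$$

**Proof.** We have $(\log K_d)'(u)=-\tanh(u/2)$, which has modulus at most $1$ for $|\operatorname{Im}u|\le\pi/2$. So for real $u$ and complex $|w|\le1$,

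$$|K_d(u+w)-K_d(u)|\le(e^{|w|}-1)K_d(u),\qquad|G(u+w)-G(u)-wK_d(u)|\le|w|^2K_d(u).$$

Put $u(v)=Q(x,y)-m_y(v)$ and $A=\int_0^1K_d(u(v))\,dv=1/\partial_xQ(x,y)$. We argue for any $\rho<1/9$, which provides the neighbourhood. If $\|z\|_\infty\le\rho/\Lambda$, then $|m_z|\le\rho$. On the circle $|w|=2\rho$, the function

$$\Gamma(w,z)=\frac1A\int_0^1\big\{G(u(v)+w-m_z(v))-G(u(v))\big\}\,dv$$

therefore satisfies $|\Gamma(w,z)-w|\le\rho+9\rho^2<2\rho$.

By Rouché's theorem $\Gamma(\cdot,z)$ has exactly one zero $w(z)$ inside the circle. This zero is simple, so it is holomorphic in $z$. For real $z$ it is real, by uniqueness. Thus $Q(x,y)+w(z)$ extends $Q(x,y+z)$.

The extension of $\partial_xQ$ is the reciprocal of $\int_0^1K_d(u(v)+w(z)-m_z(v))\,dv$. This integral has modulus at least $(2-e^{3\rho})A\ge A/2$. $\square$

**Lemma A.4.** *Let $1\le k\le J$ and $\mathbb D_k=\mathbb D\big(y,\sqrt{k/J}/(10\Lambda)\big)$. If $F$ is holomorphic near $\mathbb D_k$, then*

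$$\frac{(\tau^2/2)^k}{k!}\,|\Delta^kF(y)|\le\Big(\frac e{36}\Big)^k\sup_{\mathbb D_k}|F| .$$

**Proof.** Let $\xi_1,\dots,\xi_k$ be independent vectors of independent random signs. Then

$$\Delta^kF(y)=E\,\partial^2_{t_1}\cdots\partial^2_{t_k}F(y+t_1\xi_1+\dots+t_k\xi_k)\big|_{t=0}.$$

Let $R$ be the radius of $\mathbb D_k$. Cauchy's estimate on $|t_1|,\dots,|t_k|\le R/k$ bounds this by $2^k(k/R)^{2k}\sup|F|$. Now use $k!\ge(k/e)^k$ and $\tau^2k/R^2=100\Lambda^2\tau^2J=1/36$. $\square$

Put $u=t-Q(x,y)$, $M=\sqrt{2J}$ and $\bar u=\min(|u|,M)$. By Lemma A.3, on $\mathbb D_k$ we have $t-Q(x,\cdot)=u+w$ with $|w|\le\frac15\sqrt{k/J}$. Hence

$$|\varphi(u+w)|\le\varphi(u)e^{|u||w|+|w|^2/2}\le\varphi(\bar u)e^{M|w|+|w|^2/2}\le1.4^k\varphi(\bar u),$$

and consequently $|\Phi(u+w)-\Phi(u)|\le1.4^k\varphi(\bar u)/5$.

We apply Lemma A.4 to the three functions

$$\Phi(t-Q)-\Phi(u),\qquad\varphi(t-Q),\qquad\varphi(t-Q)\,\partial_xQ,$$

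where $Q=Q(x,\cdot)$ and $u$ is held fixed. Since $1.4e/36<1/8$ and $\sum_{k\ge1}8^{-k}=1/7$, we obtain for all $t$

$$|\Psi-\Phi(u)|\le\frac{\varphi(\bar u)}{35},\qquad\frac{(\tau^2/2)^J}{J!}\big|\Delta^J\Phi(t-Q(x,y))\big|\le8^{-J}.\tag{A.7}$$

For $|u|\le M$ we also obtain

$$\partial_t\Psi\ge\tfrac67\varphi(u)>0,\qquad-\partial_x\Psi\ge\tfrac57\varphi(u)\,\partial_xQ(x,y)>0.\tag{A.8}$$

*Existence and monotonicity.* By (A.7),

$$|\Psi|<e^{-J}\quad\text{for }u\le-M,\qquad|\Psi-1|<e^{-J}\quad\text{for }u\ge M.\tag{A.9}$$

Together with (A.8), this shows that (2.6) has exactly one solution. By the implicit function theorem it is continuously differentiable in $x$, with derivative $-\partial_x\Psi/\partial_t\Psi>0$.

*Normality.* Given the data, the probability of $\{\hat m_\delta(x)\le t\}$ is $0$ for $u<-M$, is $P(\bar U\le\Psi)$ for $|u|\le M$, and is $1$ for $u>M$. By (A.8) and (A.9) it differs from $\Psi(t,x,\hat y)$ by at most $e^{-J}$ in each case.

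Let $F(y)=\Phi(t-Q(x,y))$. All derivatives of $F$ are bounded, by the estimates above and Cauchy's inequality. With a standard normal vector $Z$ define

$$A(s)=\sum_{k=0}^{J-1}\frac{(-s/2)^k}{k!}\,E\,\Delta^kF(\vartheta+\sqrt sZ).$$

Then $A(0)=\Phi(t-\bar m_I(x))$ and $A(\tau^2)=E\Psi(t,x,\hat y)$. By the heat equation the derivative telescopes:

$$A'(s)=\frac12\,\frac{(-s/2)^{J-1}}{(J-1)!}\,E\,\Delta^JF(\vartheta+\sqrt sZ).$$

So (A.7) gives $|A(\tau^2)-A(0)|\le8^{-J}$. The total error is at most $e^{-J}+8^{-J}<2e^{-J}\le\delta$, which proves (3.3).

*Risk.* At $t=\hat m_\delta(x)$, (A.7) gives

$$\min(U,1-U)\le\min(\bar U,1-\bar U)\le\Phi(-|u|)+\varphi(u)/35\le e^{-u^2/2}.$$

Thus $|u|\le\{-2\log\min(U,1-U)\}^{1/2}$ for all $x$. On the original scale this yields $E\sup_x|\hat m_\delta(x)-\hat m_I(x)|\le2h_d$.

Let $V$ be uniform on $[0,1]$ and let $\zeta$ be an independent logistic variable. Given the data, $\hat m_I$ is the quantile function of $m_{\hat y}(V)+h_d\zeta$. A function $m\in\mathcal M_q(0,b)$ is the quantile function of $m(V)$. The quantile coupling minimizes the $L^p$-distance among all couplings [this is the rearrangement inequality used by Chernozhukov, Fernández-Val and Galichon (2009)]. Therefore

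$$\|\hat m_I-m\|_p\le\|m_{\hat y}-m\|_p+h_d\,(E|\zeta|^p)^{1/p}.$$

By (2.3) the risk of $\hat m_\delta$ is at most $C(N^{-q}+\sqrt{N\ell/n})$. The choice of $N$ gives (3.4). $\square$

**Proof of Theorem 3.4.** Put $w=(b-a)/2$, $\kappa=(a+b)/(b-a)$ and $C_1=(4/(w\sigma^2))^{1/3}$. By (A.5), $\omega L^{2/3}\to\infty$ as $\ell\to\infty$. For each $A\in\mathbb N$ we can therefore fix $\delta_A\le1/20$ so small that Lemma A.2 applies and

$$C_1AL^{-2/3}\le\omega/4.\tag{A.10}$$

Let $F(x,A,k)$ be the set of all $m\in\mathcal L(a,b)$ such that, for every $n\ge k$, the variable $n^{1/3}(\hat m_n(x)-m(x))$ is $\delta_A$-normal under $m$ with parameters in $[-A,A]\times[0,A]$. This set is closed. Indeed, for fixed $n$ the law of the data is continuous in $m$ in total variation, the parameter set is compact, and the Kolmogorov distance is lower semicontinuous under weak convergence.

Cube root normality at $(m,x)$ implies $m\in\bigcup_{A,k}F(x,A,k)$. So if the set in the theorem is not of first category, some $F(x,A,k)$ contains a member $\mathcal U$ of a fixed countable base of non-empty open sets. It therefore suffices to show that each of the countably many sets

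$$E(\mathcal U,A,k)=\{x\in(0,1):\mathcal U\subset F(x,A,k)\}$$

is finite.

Suppose that one of them has an accumulation point $x_0\in[0,1]$. By changing the derivative of a member of $\mathcal U$ on a short interval, we find $m_0\in\mathcal U$ with slope $(a+b)/2$ near $x_0$. Take $x_1<x_2$ in $E(\mathcal U,A,k)$ and put

$$h=x_2-x_1,\qquad m_\theta(x)=m_0(x)+\theta w\,(h-|x-x_2|)_+,\qquad n=\Big\lfloor\frac{\sigma^2L^2}{3w^2h^3}\Big\rfloor .$$

If both points are close enough to $x_0$, then $m_\theta\in\mathcal U$ for $|\theta|\le1$, and also $n\ge k$, $nh\ge1$ and $nh^3\ge\sigma^2L^2/(4w^2)$. The information is at most $3w^2nh^3/\sigma^2\le L^2$.

Put $S_j=\hat m_n(x_j)/(wh)$ and $t_j(\theta)=m_\theta(x_j)/(wh)$, so that $t_2(\theta)-t_1(\theta)=\kappa+\theta$. The $S_j$ are $\delta_A$-normal, and by (A.10) their parameters can be chosen with

$$|\mu_{j,\theta}-t_j(\theta)|,\ s_{j,\theta}\ \le\ \frac A{whn^{1/3}}\le\frac\omega4\le\frac18 .$$

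In particular $P_0(|S_j-t_j(0)|>1)\le2\delta_A+1/32\le1/4$. Lemma A.2 now gives $\omega\le\omega/2$, a contradiction.

For the converse, enumerate $E$ and let $\tilde m_n$ be the local mean described before the theorem. Since $a>0$, the probability that $\tilde m_n$ is increasing on the set of the first $k$ points of $E$ tends to one for each fixed $k$, uniformly on $\mathcal L(a,b)$. The same then holds for some sequence $k_n\to\infty$. On this event let $\hat m_n$ be a monotone interpolant of these values, and otherwise put $\hat m_n=0$. For each $x\in E$ we have $P(\hat m_n(x)=\tilde m_n(x))\to1$, which proves the claim. $\square$

**Proof of Theorem 3.5.** We first construct monotone estimates whose limit laws form a scale family. We then mix shifted versions of them.

*Step 1: a scale family of limits.* Let $\hat D_n$ be a step function estimate with $\|\hat D_n-m'\|_\infty=o_P(1)$ for every $m\in C^1([0,1])$. Difference quotients of the means over $\lceil n^{1/4}\rceil$ equal cells have this property, since their noise is uniformly $O_P(n^{-1/8}\sqrt{\log n})$.

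Let $\lambda>0$ satisfy $\beta:=\lambda^3/\sigma^2<a$, and put

$$A_n(x)=\int_0^x(\hat D_n(v)-\beta)_+\,dv,\qquad k=\lceil\sigma^2n^{2/3}/\lambda^2\rceil .$$

Then $A_n$ is non-decreasing, and $(m-A_n)'=\beta+o_P(1)$ uniformly.

Cut the indices into consecutive blocks of length $k$, starting at an index drawn uniformly from $\{1,\dots,k\}$, and discard incomplete blocks. Consider the first block and all blocks that start at an index not exceeding $nx$. Define $\hat m_n^\lambda(x)$ as $A_n(x)$ plus the largest mean of $Y_i-A_n(i/n)$ over one of these blocks. This is a monotone estimate.

Fix $x\in(0,1)$ and number these blocks backwards by $j=0,1,\dots$. Their number tends to infinity. Block $j$ has center $x-(j+W_n)k/n$, where $W_n$ converges in law to a variable $W$ that is uniform on $[-1/2,1/2]$. Both $n^{1/3}\sigma/\sqrt k$ and $n^{1/3}\beta k/n$ tend to $\lambda$. Hence

$$n^{1/3}\big(\hat m_n^\lambda(x)-m(x)\big)=\max_j\big\{\lambda(Z_j-j-W_n)+o_P(1)(j+1)\big\}.$$

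Here the standardized block errors $Z_j$ are independent, standard normal and independent of $W_n$, and the term $o_P(1)$ is uniform in $j$. Since $Z_j/j\to0$ almost surely, the right side converges in law to $\lambda V$, where

$$V=\max_{j\ge0}(Z_j-j)-W .$$

The law of $V$ does not depend on $\lambda$, $m$ or $x$. A union bound gives $P(|V|\ge t)\le Ce^{-t^2/8}$.

*Step 2: a decomposition of the normal density.* Let $f$ be continuous with $c\varphi\le f\le\varphi$ for some $c>0$. Choose a continuous function $\chi$, supported in some $[-R,R]$ with $R\ge1$, such that

$$0\le\chi\le f/2,\qquad\int\chi\ge\frac13\int f .$$

Put $\chi^\lambda(t)=E\chi(t-\lambda V)$. For small $\lambda$ we have $\chi^\lambda\le\frac34f$ everywhere. On $[-2R,2R]$ this follows from the uniform convergence $\chi^\lambda\to\chi$. Outside this interval it follows from

$$\chi^\lambda(t)\le P(\lambda|V|\ge|t|/2)\le Ce^{-t^2/(32\lambda^2)} .$$

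So $f-\chi^\lambda$ is continuous, lies between $c\varphi/4$ and $\varphi$, and has at most two thirds of the mass of $f$. Starting from $f=\varphi$ and iterating, we obtain non-negative functions $\chi_\nu$ and numbers $\lambda_\nu$ with $\lambda_\nu^3<a\sigma^2$ such that

$$\varphi=\sum_{\nu\ge1}\chi_\nu^{\lambda_\nu}\quad\text{almost everywhere}.$$

*Step 3: the estimate.* Independently of everything else, draw a pair $(\hat\nu,S)$ with $P(\hat\nu=\nu,\,S\in dt)=\chi_\nu(t)\,dt$, and set

$$\hat m_n=\hat m_n^{\lambda_{\hat\nu}}+n^{-1/3}S .$$

This estimate is monotone. By Step 1 and dominated convergence, $n^{1/3}(\hat m_n(x)-m(x))$ converges in law to $S+\lambda_{\hat\nu}V$, with $V$ independent of $(\hat\nu,S)$. By Step 2 this variable has density $\varphi$. $\square$
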